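# Bandit Learning Through a Sliding Reward Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased maximum likelihood estimation (BMLE) explores by tilting the likelihood toward models with a large optimal reward. For Bernoulli bandits, the known guarantee for a bias fixed in advance is superlogarithmic regret, unless a lower bound on the gap is supplied. We propose a bias that depends only on time, the number of arms and the optimal reward of the candidate model. The resulting algorithm has a closed-form index and attains the Lai–Robbins constant on every instance. With $N$ arms and horizon $T$, its worst-case regret is of order $(NT^2/\log(T/N))^{1/3}$. We prove that no bias fixed in advance can improve on this combination: for every such bias, the regret on one fixed instance times the cube of the worst-case regret is at least of order $N^2T^2$. Our family of biases matches this bound up to absolute constants, from logarithmic regret to the minimax rate $\sqrt{NT}$. The same biases apply to exponential families and to structured parameter sets.

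## 1 Introduction

A controller in an unknown environment learns only about the actions it takes. If it always trusts the maximum likelihood estimate, it may settle on a wrong model that its own actions never refute [3]. Kumar and Becker [4] removed this failure by giving preference to models that promise more reward. In logarithmic form, the estimator is

$$\hat\theta_t\in\arg\max_{\mu\in\Theta}\big\{\log L(\mathcal H_t;\mu)+b_t(J(\mu))\big\},\tag{1}$$

where $L(\mathcal H_t;\mu)$ is the likelihood of the history, $J(\mu)$ is the optimal reward of the model $\mu$, and $b_t$ is nondecreasing. The controller then acts optimally for $\hat\theta_t$. We call the bias *prespecified* if the functions $b_t$ do not depend on the observations. The data then enter only through the likelihood, and no confidence sets have to be designed.

Liu, Hsieh, Bhattacharya and Kumar [1] analyzed (1) for Bernoulli bandits with $b_t(u)=\alpha(t)\log u$. Their Proposition 3 gives regret $O(\gamma(T)\log T)$ when $\alpha(t)=\gamma(t)\log t$ and $\gamma(t)\to\infty$. Their Proposition 4 gives $O(\log T)$, but needs a lower bound on the gap. This paper determines how well a prespecified bias can perform when its shape, as well as its size, changes with time.

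Our contributions are the following.

(i) We construct a prespecified bias whose regret has the optimal Lai–Robbins coefficient, without knowledge of the gap or the horizon (Proposition 2).

(ii) We bound its worst-case regret, for a range of bias heights (Proposition 3).

(iii) We prove a lower bound for all prespecified biases, including randomized ones. It matches (i) and (ii) in $N$, $T$ and the height, with no logarithmic loss (Proposition 4).

(iv) We extend the asymptotic guarantee to exponential families and arbitrary compact parameter sets (Proposition 5).

**Related work.** The index form of BMLE for Bernoulli arms goes back to Becker and Kumar [5]. The closest work is the later version [2] of [1]. It proves logarithmic regret for exponential families when a gap bound is known. For $\sigma$-sub-Gaussian rewards it also removes this assumption, by estimating the gap from confidence intervals. That bias depends on the data, and the resulting coefficient of $\log T$ is $1024\sigma^2(N+2)\sum_i\Delta_i/\Delta^2$. For Bernoulli rewards, with $\sigma^2=1/4$, our coefficient is smaller by a factor of at least $512(N+2)$. Reward biasing has also been analyzed for linear bandits [7] and Markov decision processes [8].

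Outside the BMLE family, KL-UCB [9] and Thompson sampling [10] attain the Lai–Robbins constant [6]. The policies of [11, 12] also have worst-case regret $O(\sqrt{NT})$. We do not match that combination, and Proposition 4 shows that no prespecified bias can. The sharpest instance-dependent bounds we know of have a negative term of order $\log\log T$ [12, 14]. Remark 3 compares them with ours.

Several ingredients are borrowed. A truncated optimism term appears in Feel-Good Thompson sampling [16], and measuring time by $t/N$ comes from MOSS [15]. The inequality that limits our exploration is essentially the test used in DMED [13]. The proofs use peeling as in [9], an exponential moment of the empirical divergence as in [14], and the strategy in [10] of first showing that the best arm is pulled often. To our knowledge, the sliding bias and the tradeoff of Propositions 3 and 4 are new.

## 2 Problem Setup

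There are $N\ge2$ arms. Unless stated otherwise, arm $i$ gives independent Bernoulli rewards with mean $\theta_i$, and $\Theta=[0,1]^N$. We put $J(\mu)=\max_i\mu_i$ and label the arms so that $\theta_1=J(\theta)$. Let $\Delta_i=\theta_1-\theta_i$ and $\Delta=\min_{i\ge2}\Delta_i$.

Each arm is first pulled once. For $t\ge N$, *round* $t$ is the decision made after $t$ pulls. At that point arm $i$ has $N_i(t)$ pulls, total reward $S_i(t)$ and empirical mean $p_i(t)$. We write $p^*(t)=\max_ip_i(t)$, and $p_{i,n}$ for the mean of the first $n$ rewards of arm $i$. The regret and the worst-case regret are

$$R_\theta(T)=\sum_i\Delta_i\,\mathbb E[N_i(T)],\qquad R^{\max}(T)=\sup_{\theta\in[0,1]^N}R_\theta(T).$$

Let $\mathrm{kl}(p,u)$ be the Bernoulli Kullback–Leibler divergence, and let $\mathrm{kl}^+(p,u)=\mathrm{kl}(\min\{p,u\},u)$. For $\Delta>0$, the Lai–Robbins constant is

$$K(\theta)=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\theta_i,\theta_1)}.$$

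A policy whose regret is $o(T^a)$ for all instances and all $a>0$ satisfies $\liminf_T R_\theta(T)/\log T\ge K(\theta)$ [6]. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 The Sliding BMLE Algorithm

**Definition 1.** A *budget* is a nondecreasing function $H$ on $[1,\infty)$ such that $H(y)/y$ is nonincreasing and

$$\max\{1,\tfrac12\log y\}\le H(y)\le\sqrt y.$$

The default budget is $H(y)=\max\{1,\log y\}$.

For $\tau\in\{N,2N,4N,\dots\}$, *epoch* $\tau$ consists of the rounds $\tau\le t<2\tau$. Its height, slope and width are

$$h=H(\tau/N),\qquad s=(\tau h/N)^{1/3},\qquad w=h/s.$$

They satisfy $1\le h\le s\le\sqrt{\tau/N}$, $w\le1$ and $\tau w=Ns^2$. In round $t$ of this epoch, the bias is

$$b_t(u)=\min\{h,\ s(u-a_t)_+\},\qquad a_t=2t/\tau-3.\tag{2}$$

Thus $b_t$ is a ramp on $[a_t,a_t+w]$, and $a_t$ moves from $-1$ to $1$ during the epoch. *Sliding BMLE* computes (1) with this bias and pulls an arm whose coordinate in $\hat\theta_t$ is largest. Ties may be broken in any way.

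### 3.1 Sliding BMLE for Bernoulli Rewards

**Proposition 1.** In round $t$, write $n=N_i(t)$ and define

$$u_i^*=\frac{s-n+\sqrt{(s-n)^2+4sS_i(t)}}{2s},\qquad q_i=\max\{p_i(t),\min\{u_i^*,a_t+w\}\},$$

$$I_i=\min\{h,s(q_i-a_t)\}-n\,\mathrm{kl}(p_i(t),q_i).$$

The following rule implements Sliding BMLE. If $\max_iI_i>b_t(p^*(t))$, pull an arm with the largest index $I_i$. Otherwise, pull an arm with the largest empirical mean.

**Remark 1.** Informally, an unlucky best arm is recovered only if the bias rises by about $\log t$ between the two largest means. A bias that does this for all possible pairs of means at once has total height much larger than $\log t$, which causes excess exploration. The bias (2) has total height at most $h$ and serves the possible locations in turn.

### 3.2 Sliding BMLE for Exponential Families and Structured Parameter Sets

Formula (2) refers to neither the reward distribution nor $\Theta$. We may therefore use it in (1) for any regular one-parameter natural exponential family and any compact set $\Theta$ of mean vectors of that family. After an affine rescaling of the rewards, $\Theta\subset[0,1]^N$. In this setting, $\mathrm{kl}(p,u)$ denotes the Cramér rate function at $p$ of the distribution with mean $u$. It equals the Kullback–Leibler divergence when $p$ is itself a mean of the family. Only Proposition 5 uses this generality.

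## 4 Analysis of the Sliding BMLE Algorithm

Four lemmas describe the algorithm for Bernoulli rewards. Let $v_t=J(\hat\theta_t)$.

**Lemma 1.** Suppose arm $i$ is pulled in round $t$, and let $n=N_i(t)$ and $p=p_i(t)$. Then:

(a) $v_t\ge p^*(t)$;

(b) $n\,\mathrm{kl}(p,v_t)\le h$ and $v_t-p\le s/(2n)$;

(c) $b_t(v_t)\ge b_t(u)-N_1(t)\,\mathrm{kl}^+(p_1(t),u)$ for all $u\in[0,1]$.

**Lemma 2.** Let $x\in(0,1]$ and $\ell\in\mathbb R$. Let $A$ be a deterministic set of rounds in epoch $\tau$ with $|A|\ge Ns/x$. Then

$$\mathbb P\Big(\min_{t\in A}v_t\ge\ell,\ \inf_{t\ge2\tau}p^*(t)<\ell-3x\Big)\le8e^{-|A|x^2/N}.$$

For $\varepsilon\in(0,1]$, let $\sigma_\varepsilon$ be the last round in which $p^*(t)<\theta_1-\varepsilon$, or $0$ if there is none.

**Lemma 3.** (a) For every budget and all $t\ge N$, $\mathbb P(\sigma_\varepsilon\ge t)\le C\varepsilon^{-4}\sqrt{N/t}$.

(b) If $H(y)\ge\log y$ for all $y$, then $\mathbb E\sigma_\varepsilon\le CN\varepsilon^{-4}$.

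(c) If $H(y)/\log y\to1$, then $\mathbb E\sigma_\varepsilon<\infty$.

**Lemma 4.** For the parameters $h,s$ of any epoch, define

$$Z=\sup_{n\ge1}\ \inf_{u\in[0,1]}\Big\{n\,\mathrm{kl}^+(p_{1,n},u)-\min\{s(u-\theta_1),h/10\}\Big\}.$$

Then $\mathbb P(Z>z)\le Ce^{-0.9z}$ for all $z\ge0$.

**Remark 2.** By Lemma 2, what is learned while the ramp passes $\theta_1$ is retained after it moves away. Lemma 4 controls the underestimation of the best arm at all sample sizes without an iterated logarithm, which is needed to match the lower bound.

We now state the main results.

**Proposition 2 (instance-dependent regret).** Let $\Delta>0$.

(a) If $H(y)\ge\log y$ for all $y$, then for all $T\ge N$ and $\varepsilon\in(0,\Delta/2)$, Sliding BMLE satisfies

$$R_\theta(T)\le\sum_{i\ge2}\frac{\Delta_i\,H(T/N)}{\mathrm{kl}(\theta_i+\varepsilon,\theta_1-\varepsilon)}+\frac{CN}{\varepsilon^4}.$$

(b) If $H(y)/\log y\to1$, there is a finite constant $C_H(\theta)$ such that, for all $T\ge N$,

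$$R_\theta(T)\le K(\theta)\,H(T/N)+C_H(\theta).$$

In particular, the default budget gives $R_\theta(T)\le K(\theta)\log T+O(1)$.

**Proposition 3 (worst-case regret).** For every budget and all $T\ge N$, Sliding BMLE satisfies

$$R^{\max}(T)\le C\Big(\frac{NT^2}{H(T/N)}\Big)^{1/3}.$$

**Proposition 4 (lower bound).** Let $b_t:[0,1]\to[-\infty,\infty)$ be any nondecreasing, right-continuous functions that are finite on $(0,1]$. They may depend on $N$ and $T$, and may be random if they are independent of the rewards. Let $\theta^\circ=(1/8,0,\dots,0)$. For all $T\ge N$, the policy defined by (1) satisfies

$$R_{\theta^\circ}(T)\,R^{\max}(T)^3\ge cN^2T^2.$$

Taking $\varepsilon=1/32$ in Proposition 2(a) gives $R_{\theta^\circ}(T)\le CN\,H(T/N)$. The three propositions therefore combine as follows.

**Corollary 1.** For every budget with $H(y)\ge\log y$ and all $T\ge N$, Sliding BMLE satisfies

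$$cN^2T^2\le R_{\theta^\circ}(T)\,R^{\max}(T)^3\le CN^2T^2.$$

For the default budget and $T\ge3N$, $R^{\max}(T)$ is of exact order $(NT^2/\log(T/N))^{1/3}$. The budget $H(y)=\sqrt y$ gives $R^{\max}(T)\le C\sqrt{NT}$.

**Proposition 5 (general models).** In the setting of Section 3.2, let $\theta\in\Theta$ have $\Delta>0$. Suppose that $H(y)/\log y\to1$ and $(H(y)-\log y)/\log\log y\to\infty$. For $i\ge2$, let

$$u_i=\min\{\mu_i:\ \mu\in\Theta,\ \mu_1=\theta_1,\ \mu_i=J(\mu)\}.$$

Then

$$\limsup_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\le\frac1{\mathrm{kl}(\theta_i,u_i)}.$$

If the set defining $u_i$ is empty, then $\mathbb E[N_i(T)]$ is bounded. One suitable budget is $H(y)=\min\{\sqrt y,\,1+\log y+\sqrt{\log y}\}$.

**Proof Sketch.** Once $p^*(t)$ is close to $\theta_1$, Lemma 1 limits arm $i$ to about $h/\mathrm{kl}(\theta_i,\theta_1)$ pulls. In each epoch, the ramp covers $\theta_1$ for about $Ns^2$ rounds. These rounds bring $p^*(t)$ within about $1/s$ of $\theta_1$, which gives worst-case regret of order $T/s$. Conversely, small regret at $\theta^\circ$ limits the total rise of the bias in most rounds. A covering argument then finds a reward level near which the bias is rarely steep, and a slightly better arm can be hidden at that level. Complete proofs are in the Appendix.

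**Remark 3.** For any $\beta\in(0,1)$, the budget $\max\{1,\frac12\log y,\log y-(\log y)^\beta\}$ gives

$$R_\theta(T)\le K(\theta)\big(\log T-(\log T)^\beta\big)+O(1).$$

For Bernoulli instances with $\theta_1<1$, this is eventually below the bound $K(\theta)(\log T-\log\log T)+O(1)$ of [12]. Our additive constant can be large. The second-order lower bound of [20] does not apply here, since it assumes $\mathbb E[N_i(T)]\le C\log T/\Delta_i^2$ uniformly over instances.

**Remark 4.** If $\Theta$ is a cube, then $u_i=\theta_1$, and Proposition 5 gives the Lai–Robbins coefficient for exponential families. If $\Theta$ consists of the Bernoulli instances with gap at least $\delta>0$, then $u_i=\theta_1+\delta$, and the regret is bounded when $\theta_1+\delta>1$. This coefficient is also optimal among policies consistent on $\Theta$, by the change of measure of [6] with $\theta_i$ replaced by $\theta_1+\delta$. Merlis and Mannor [19] attain it within a factor $4(1-\delta)$. For arbitrary $\Theta$ we do not claim the Graves–Lai constant [17], which methods such as [18] obtain by solving an allocation problem.

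## 5 Concluding Remarks

A reward bias fixed before any data are seen can be asymptotically optimal on every Bernoulli bandit. The cost of fixing it in advance appears in the worst case, and Corollary 1 determines that cost up to constants. Our upper bounds concern the bias (2), and we make no new claim of optimality for the bias $\alpha(t)\log u$ of [1]. We have not optimized the constants or run simulations. Whether a similar tradeoff holds for controlled Markov chains is a natural next question.

# Appendix

## A Preliminaries

Up to a term that does not depend on $\mu$, the objective in (1) is

$$F_t(\mu)=b_t(J(\mu))-D_t(\mu),\qquad D_t(\mu)=\sum_jN_j(t)\,\mathrm{kl}(p_j(t),\mu_j).$$

We write $\mathbf p$ for the vector of empirical means, so that $F_t(\mathbf p)=b_t(p^*(t))$. For Bernoulli rewards and $p\le u$,

$$\mathrm{kl}(p,u)=\int_p^u\frac{r-p}{r(1-r)}\,dr\ge2(u-p)^2.\tag{3}$$

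The maximal Chernoff inequality states that, for real $m>0$ and $q\le\theta_j$,

$$\mathbb P(\exists n\ge m:\ p_{j,n}\le q)\le e^{-m\,\mathrm{kl}(q,\theta_j)}.\tag{4}$$

If $n\le rm$ and $n\,\mathrm{kl}(p_{j,n},\theta_j)\ge z$, then $\mathrm{kl}(p_{j,n},\theta_j)\ge z/(rm)$. Hence, for $r>1$,

$$\mathbb P\big(\exists n\in[m,rm]:\ p_{j,n}\le\theta_j,\ n\,\mathrm{kl}(p_{j,n},\theta_j)\ge z\big)\le e^{-z/r}.\tag{5}$$

Inequalities (4) and (5) also hold for upward deviations and for exponential families.

Let $U_j(\varepsilon)=\#\{n\ge1:p_{j,n}>\theta_j+\varepsilon\}$. By (4), it has finite mean. For Bernoulli rewards, $\mathbb EU_j(\varepsilon)\le1/(2\varepsilon^2)$.

## B Proof of Lemma 1

If some coordinate of $\hat\theta_t$ were below its empirical mean, raising it to that mean would strictly increase $F_t$. This proves (a).

The inequality $F_t(\hat\theta_t)\ge F_t(\mathbf p)$ gives

$$n\,\mathrm{kl}(p,v_t)\le b_t(v_t)-b_t(p)\le\min\{h,s(v_t-p)\}.$$

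Together with (3), this proves (b).

For (c), compare $\hat\theta_t$ with the vector obtained from $\mathbf p$ by replacing its first coordinate with $\max\{p_1(t),u\}$. □

## C Proof of Lemma 2

Put $m=|A|/(2N)$, so that $m\ge s/(2x)$. Each round of $A$ gives a distinct pair $(j,n)$, consisting of the arm pulled and its current count. At most $Nm$ of these pairs have $n<m$, so at least $Nm$ have $n\ge m$. If $v_t\ge\ell$ throughout $A$, Lemma 1(b) gives $p_{j,n}\ge\ell-x$ for each of the latter pairs.

Call $(j,n)$ *stable* if $|p_{j,k}-\theta_j|\le x$ for all $k\ge n$. If one of the latter pairs is stable, then $p_j(t)\ge\ell-3x$ for all $t\ge2\tau$. The event in the lemma therefore requires at least $Nm$ unstable pairs with $n\ge m$.

By (3) and (4), the expected number of all such unstable pairs is at most

$$2N\sum_{n\ge m}e^{-2nx^2}\le3Nx^{-2}e^{-2mx^2}.$$

Markov's inequality bounds the probability by $\min\{1,\,3e^{-2mx^2}/(mx^2)\}\le8e^{-2mx^2}$. □

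## D Proof of Lemma 3

We may assume $\varepsilon<\theta_1$. Set $x=\varepsilon/6$, $u=\theta_1-x$ and

$$Q=\sup_n\exp\big(n\,\mathrm{kl}^+(p_{1,n},u)\big).$$

For $q\le u$, formula (3) gives $\mathrm{kl}(q,\theta_1)\ge\mathrm{kl}(q,u)+2x^2$. Also, $\mathrm{kl}(q,u)\le\mathrm{kl}(0,1-x)\le1/x$. Thus

$$\mathrm{kl}(q,\theta_1)\ge(1+x^3)\,\mathrm{kl}(q,u)+x^2.$$

The variable $p_{1,n}$ takes at most $n+1$ values, and $\mathbb P(p_{1,n}=q)\le e^{-n\,\mathrm{kl}(q,\theta_1)}$. Therefore

$$\mathbb EQ\le\mathbb EQ^{1+x^3}\le1+\sum_{n\ge1}(n+1)e^{-nx^2}\le Cx^{-4}.\tag{6}$$

Consider an epoch with $y=\tau/N\ge256x^{-4}$. Let $A$ be the set of its rounds with $a_t+w\in[\theta_1-2x,\theta_1-x]$. The points $a_t$ have spacing $2/\tau$ and $s\le\sqrt y$, so

$$|A|\ge\tau x/2-1\ge\tau x/4\ge Ns/x.$$

For $t\in A$ we have $b_t(u)=h$, and Lemma 1(c) gives $b_t(v_t)\ge h-\log Q$. Suppose $\log Q<\min\{h,sx\}$. Then $b_t(v_t)>0$, so $s(v_t-a_t)\ge b_t(v_t)>h-sx$. It follows that $v_t\ge\theta_1-3x$.

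Lemma 2 now gives

$$\mathbb P(\sigma_\varepsilon\ge2\tau)\le\mathbb P(Q\ge e^h)+\mathbb P(Q\ge e^{sx})+8e^{-yx^3/4}.$$

Since $s\ge y^{1/3}$ and $x\ge4y^{-1/4}$, both $sx$ and $yx^3/4$ are at least $y^{1/12}$. By (6),

$$\mathbb P(\sigma_\varepsilon\ge2\tau)\le\mathbb P\big(Q\ge e^{H(y)}\big)+Cx^{-4}e^{-y^{1/12}}.\tag{7}$$

For (a), apply (7) to the last epoch with $2\tau\le t$, and use (6) and $e^{H(y)}\ge\sqrt y$. If there is no such epoch, or if it has $y<256x^{-4}$, the claimed bound exceeds $1$ for large $C$.

For (b) and (c), use

$$\mathbb E\sigma_\varepsilon\le CNx^{-4}+\sum_\tau4\tau\,\mathbb P(\sigma_\varepsilon\ge2\tau),$$

where the sum is over the epochs covered by (7). The last term of (7) contributes at most $CNx^{-4}$. In case (b), the first term contributes at most

$$4\sum_\tau\tau\,\mathbb P(NQ\ge\tau)\le8N\,\mathbb EQ\le CNx^{-4}.$$

In case (c), (6) bounds the first term by $Cx^{-4}y^{-1-x^3/2}$ for large $y$, so the sum converges. □

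## E Proof of Lemma 4

Write $\theta=\theta_1$ and $p_n=p_{1,n}$. If $\theta\in\{0,1\}$, then $Z\le0$. We may thus assume $0<\theta<1$ and, by enlarging $C$, that $z\ge16$.

Call $n$ *bad* if its infimum in the definition of $Z$ exceeds $z$. Choosing $u=p_n$ and $u=\theta$ shows that a bad $n$ satisfies

$$p_n<\theta-z/s,\qquad k_n:=n\,\mathrm{kl}(p_n,\theta)>z.\tag{8}$$

Put $\nu=\theta(1-\theta)$, $m=n\nu$ and $\xi=s\nu$. Since $r(1-r)\le\nu+|r-\theta|$, formula (3) gives

$$\mathrm{kl}(\theta-x,\theta)\ge\frac{x^2}{2(\nu+x)}\qquad(0\le x\le\theta).\tag{9}$$

We consider three ranges of $m$.

**Case 1: $m\ge4\max\{1,\xi^2\}$.** If $z/s>\theta$, there is no bad $n$. Otherwise, (9) gives

$$n\,\mathrm{kl}(\theta-z/s,\theta)\ge\frac{mz^2}{2(\xi^2+\xi z)}\ge z.$$

By (4) and (8), this range contains a bad $n$ with probability at most $e^{-z}$.

**Case 2: $m<4$.** If $\theta\le1/2$ and $p_n<\theta$, then $k_n\le n\theta/(1-\theta)\le4m<16$. So no $n$ in this range is bad.

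Let $\theta>1/2$. A bad $n$ with $m\le e^{-z}$ requires a zero among the first $e^{-z}/\nu$ rewards, which has probability at most $2e^{-z}$. The range $e^{-z}\le m<4$ is covered by $Cz$ intervals with endpoint ratio $1.1$. By (5) and (8), it contributes at most $Cze^{-z/1.1}\le Ce^{-0.9z}$.

**Case 3: $4\le m<4\xi^2$.** Let $d=\nu/\sqrt m$, so that $d\le(1-\theta)/2$ and $nd^2=\nu$. For a bad $n$, write $p_n=\theta-qd$ with $q>0$. By (9),

$$k_n\ge\frac{q^2}{2+q}\ge q-2.$$

On $[\theta,\theta+d]$ we have $r(1-r)\ge\nu/2$. Hence (3) gives

$$n\,\mathrm{kl}(p_n,\theta+d)\le k_n+2(q+1)\le3k_n+6.$$

Choosing $u=\theta+d$ therefore shows that a bad $n$ satisfies $3k_n+6>\min\{\xi/\sqrt m,\,h/10\}$.

Cover this range by the intervals $4\xi^2(1.1)^{-j-1}\le m\le4\xi^2(1.1)^{-j}$, $j\ge0$. At most $Ch$ intervals are needed, because $\log\xi^2\le\log(\tau/N)\le2h$. Put $g_j=\min\{(1.1)^{j/2}/2,\,h/10\}$. By (5), interval $j$ contains a bad $n$ with probability at most

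$$\min\{e^{-z/1.1},\,e^{-(g_j-6)/3.3}\}\le e^{-0.9z}\,e^{-(g_j-6)/330}.$$

Here we used $\min\{a,b\}\le a^{0.99}b^{0.01}$. Finally, $\sum_je^{-g_j/330}\le C+Che^{-h/3300}\le C$.

Adding the three cases proves the lemma. □

## F Proof of Proposition 1

If $i$ is a best arm of $\mu$, then $F_t(\mu)\le b_t(\mu_i)-N_i(t)\,\mathrm{kl}(p_i(t),\mu_i)$. Changing only the $i$th coordinate of $\mathbf p$ to $\mu_i$ attains at least this value. Hence

$$\max_\mu F_t(\mu)=\max_i\max_u\big\{b_t(u)-N_i(t)\,\mathrm{kl}(p_i(t),u)\big\}.$$

The concave function $su-n\,\mathrm{kl}(p_i(t),u)$ is maximized at the larger root $u_i^*$ of $su^2+(n-s)u-S_i(t)=0$. Consequently, the concave function $\min\{h,s(u-a_t)\}-n\,\mathrm{kl}(p_i(t),u)$ is maximized at $q_i$, with value $I_i$. Thus $\max_\mu F_t(\mu)=\max\{0,\max_iI_i\}$.

If $\max_iI_i\le b_t(p^*(t))$, then $\mathbf p$ is a maximizer. Otherwise, take $i$ with the largest index. Then $b_t(q_i)\ge I_i>b_t(p^*(t))$, so $q_i>p^*(t)$. Replacing $p_i(t)$ by $q_i$ gives a maximizer whose best arm is $i$. □

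## G Proof of Proposition 2

**Part (a).** The initial pulls and the rounds up to $\sigma_\varepsilon$ cost at most $N+\sigma_\varepsilon$. Suppose arm $i\ge2$ is pulled in a later round $t<T$, with count $n$. By Lemma 1(a) and (b), either $p_{i,n}>\theta_i+\varepsilon$ or

$$n\,\mathrm{kl}(\theta_i+\varepsilon,\theta_1-\varepsilon)\le H(T/N).$$

The first alternative occurs at most $U_i(\varepsilon)$ times. Taking expectations and using Lemma 3(b) proves the claim.

**Part (b).** In this part, $O(\cdot)$ may depend on $\theta$ and $H$, and it suffices to consider large $T$. If $\theta_1=1$, then $v_t=1$ in every round. Lemma 1(b) then allows a pull of arm $i$ only while $p_i(t)=1$, so the regret is bounded.

Assume $\theta_1<1$ and fix $i\ge2$. The argument of part (a), with $\varepsilon=\Delta_i/4$, gives for all $t\ge N$

$$N_i(t)\le2H(t/N)/\Delta_i^2+W,\qquad W=1+\sigma_\varepsilon+U_i(\varepsilon).\tag{10}$$

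By Lemma 3(c), $\mathbb EW<\infty$.

Set $\bar h=H(T/N)$, $\eta=1/\log T$, $T_1=\lceil\log^{10}T\rceil$ and $G=\{\sigma_\eta<T_1\}$. Lemma 3(a) gives $\mathbb P(G^c)=O(1/\log T)$. By (10), $\mathbb E[N_i(T)\mathbf 1_{G^c}]=O(1)$.

Let $\Lambda_n$ be the log-likelihood ratio of $\theta_i$ against $\theta_1-\eta$ for the first $n$ rewards of arm $i$. Its increments are bounded in absolute value by some $B$ that does not depend on $T$. Their mean is $\kappa=\mathrm{kl}(\theta_i,\theta_1-\eta)$.

The function $p\mapsto\mathrm{kl}^+(p,\theta_1-\eta)$ is convex, so its tangent at $\theta_i$ gives

$$\Lambda_n\le n\,\mathrm{kl}^+(p_{i,n},\theta_1-\eta).$$

When $\theta_i=0$, this holds with equality because $p_{i,n}=0$.

On $G$, Lemma 1 now shows that every pull of arm $i$ in a round $T_1\le t<T$ occurs at a count $n$ with $\Lambda_n\le\bar h$. Every count $n\le2H(T_1/N)/\Delta_i^2=O(\log\log T)$ also satisfies $\Lambda_n\le Bn\le\bar h$. Applying (10) at time $T_1$, we obtain on $G$

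$$N_i(T)\le\#\{n\ge0:\Lambda_n\le\bar h\}+W+1.$$

By Wald's identity, the first passage time of $\Lambda_n$ above $\bar h$ has mean at most $(\bar h+B)/\kappa$. The expected number of later visits to $(-\infty,\bar h]$ is at most $\sum_{n\ge1}\mathbb P(\Lambda_n\le0)$, which is $O(1)$ by Hoeffding's inequality.

Since $\kappa=\mathrm{kl}(\theta_i,\theta_1)-O(\eta)$ and $\bar h\eta=O(1)$, we conclude that

$$\mathbb E[N_i(T)]\le\bar h/\mathrm{kl}(\theta_i,\theta_1)+O(1).\qquad\square$$

## H Proof of Proposition 3

Fix an epoch $\tau$, and let $X_\tau=\sup_{t\ge2\tau}(\theta_1-p^*(t))_+$. We first prove that

$$\mathbb EX_\tau\le C/s.\tag{11}$$

Definition 1 gives $s\le h^{1/3}e^{2h/3}$. If $h<54$, then $s$ is bounded and (11) is immediate, so assume $h\ge54$.

Let $A$ be the set of rounds of the epoch with $\theta_1-a_t\in[0.8w,0.9w]$. Then $|A|\ge\tau w/20-1\ge Ns^2/40$. For $t\in A$ we have $b_t(\theta_1)\in[0.8h,0.9h]$, and

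$$b_t(u)-b_t(\theta_1)\ge\min\{s(u-\theta_1),h/10\}\quad\text{for all }u.$$

By Lemma 1(c), $b_t(v_t)\ge b_t(\theta_1)-Z$.

Let $40\le z\le3h/4$. If $Z\le z$, then $b_t(v_t)>0$, and hence $v_t\ge\theta_1-z/s$, for all $t\in A$. Lemma 2 applies with $x=z/s$. Together with Lemma 4, it gives

$$\mathbb P(X_\tau>4z/s)\le Ce^{-0.9z}+8e^{-z^2/40}\le Ce^{-0.9z}.$$

Integrating up to $z=3h/4$ and using $X_\tau\le1$ beyond that point gives $\mathbb EX_\tau\le C/s+Ce^{-0.675h}$. Since $0.675>2/3$, this proves (11).

When an arm $i$ with $\Delta_i>0$ is pulled in round $t$, at least one term of

$$\Delta_i=(\theta_1-v_t)+(v_t-p_i(t))+(p_i(t)-\theta_i)$$

is $\Delta_i/3$ or more. Put $Y=T/N$. We bound the regret of the three kinds of rounds.

*First term.* By Lemma 1(a), these rounds cost at most $3\sum_{t<T}(\theta_1-p^*(t))_+$. Apply (11) to the $2\tau$ rounds that follow each epoch $\tau$. The expected cost is at most

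$$3N+CN\sum_{y=2^k\le Y}y^{2/3}H(y)^{-1/3}\le CN\,Y^{2/3}H(Y)^{-1/3},$$

where we used $H(y)\ge yH(Y)/Y$.

*Second term.* By Lemma 1(b), these rounds have $N_i(t)\le3\sqrt Y/(2\Delta_i)$. Their total cost is at most $\frac32N\sqrt Y$.

*Third term.* For any $\varepsilon>0$, the expected cost is at most

$$3\varepsilon T+3\sum_i\sum_n\mathbb E(p_{i,n}-\theta_i-\varepsilon)_+\le3\varepsilon T+3N\int_\varepsilon^\infty\frac{dx}{2x^2}.$$

With $\varepsilon=Y^{-1/2}$, this is at most $CN\sqrt Y$.

The initial pulls cost at most $N$. Since $H(Y)\le\sqrt Y$, we have $N\le N\sqrt Y\le NY^{2/3}H(Y)^{-1/3}$, and the proposition follows. □

## I Proof of Proposition 4

Put $V=16R_{\theta^\circ}(T)/(N-1)$, so that $2\le V\le4T/N$. For a large absolute constant $M$, let

$$n=\lceil M(TV/N)^{2/3}\rceil,\qquad d=n^{-1/2}.$$

Then $n\ge M$ and $V\le2n/M$.

If $n>T/6$, then $V\ge cN\sqrt T$. In that case $R^{\max}(T)\ge R_{\theta^\circ}(T)\ge c\sqrt{NT}$, and the claim holds. Assume from now on that $n\le T/6$.

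By Markov's inequality, with probability at least $1/2$ the bias sequence satisfies

$$\mathbb E_{\theta^\circ}[T-N_1(T)\mid(b_t)]\le(N-1)V.$$

Fix such a sequence. All rounds below satisfy $t<T$.

**Step 1: the bias is rarely large.** Let $\varphi(v)=\mathrm{kl}(0,v)=-\log(1-v)$. There is an absolute $\kappa>0$ such that

$$\mathrm{kl}(1/4,v)\ge\kappa\varphi(v)\ \text{ on }[1/2,1),\qquad\mathrm{kl}(5/8,v)\ge\kappa\varphi(v)\ \text{ on }[3/4,1).$$

Indeed, both ratios are continuous and positive, and have positive limits at $1$. Call round $t$ *steep* if

$$b_t(v)-b_t(1/2)>2V\varphi(v)\quad\text{for some }v\in(1/2,1).$$

This property depends only on the bias.

Under $\theta^\circ$, the event $T-N_1(T)\le2(N-1)V$ has probability at least $1/2$. By (4), the event that $p_{1,k}\le1/4$ for all $k\ge32$ has probability at least $1-e^{-1}$. Fix a run on which both occur. Some arm $j\ne1$ then has $N_j(T)\le2V$. Replacing the $j$th coordinate of $\mathbf p$ by any $u\in(1/2,1)$ shows that

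$$F_t(\hat\theta_t)\ge b_t(u)-2V\varphi(u).\tag{12}$$

For a large absolute $C_1$ and $t\ge C_1NV$, we have $N_1(t)>\max\{32,2V/\kappa\}$. Suppose such a round is steep and arm 1 is pulled.

- If $v_t\le1/2$, then $F_t(\hat\theta_t)\le b_t(1/2)$. This contradicts (12) at a point witnessing steepness.
- If $v_t>1/2$, then $v_t<1$ because the objective is finite. We get $F_t(\hat\theta_t)\le b_t(v_t)-\kappa N_1(t)\varphi(v_t)$, which contradicts (12) at $u=v_t$.

Every steep round from $C_1NV$ on therefore pulls a suboptimal arm on this run. Hence there are at most $(C_1+2)NV$ steep rounds.

**Step 2: most reward levels are rarely explored.** A *level* is a point of $\{1/2,\,1/2+d,\,1/2+2d,\dots\}\cap[1/2,5/8]$. There are at least $\sqrt n/8$ levels. Call a level $\ell$ *active* in round $t$ if

$$b_t(v)-b_t(\ell)\ge4n(v-\ell+d)^2\quad\text{for some }v\in(\ell,3/4].$$

We use the covering argument behind the Hardy–Littlewood maximal inequality. Fix a round that is not steep. Take its lowest active level $\ell$ and a corresponding $v$. The number of levels in $[\ell,v]$ is at most

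$$(v-\ell+d)/d\le n(v-\ell+d)^2\le b_t(v)-b_t(\ell).$$

Repeat with the lowest active level above $v$. The resulting intervals are disjoint, so the number of active levels is at most

$$b_t(3/4)-b_t(1/2)\le2V\log4\le3V.$$

Let $\mathcal T_\ell$ be the set of rounds that are steep or in which $\ell$ is active. By averaging, at least half of the levels satisfy

$$|\mathcal T_\ell|\le(C_1+2)NV+48TV/\sqrt n\le CNn/M.\tag{13}$$

Here $C$ does not depend on $M$.

**Step 3: many arms are abandoned.** Fix a level satisfying (13), and let every arm have mean $x=\ell+2d$. Call arm $j$ *good* if $p_{j,m}\ge\ell$ for all $m\ge n$. By (4), an arm fails to be good with probability at most $e^{-8}$.

Let $E_j$ be the event that both of the following hold:

- $p_{j,n}\le x+2d$;
- if arm $j$ receives its $n$th pull by time $T$, then some other good arm has received its $n$th pull earlier.

The second condition can fail only for arms that are not good and for the first good arm to reach $n$ pulls. Hence

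$$\sum_j\mathbb P(E_j)\ge N-1-2Ne^{-8}\ge N/3.$$

Write $X_{j,k}$ for the $k$th reward of arm $j$, and define

$$E_j'=\Big\{\sum_{k=n+1}^m(X_{j,k}-x)\le-11\sqrt n\ \text{ for all }m\in[2n,3n]\Big\}.$$

The event $E_j$ is determined by the first $n$ rewards of arm $j$, the rewards of the other arms and the tie-breaking. It is therefore independent of $E_j'$.

The event $E_j'$ occurs if the sum at $m=2n$ is at most $-12\sqrt n$ and then rises by at most $\sqrt n$ during the next $n$ steps. For large $M$ we have $x\in[1/2,3/4]$. The Berry–Esseen theorem and Kolmogorov's inequality then give $\mathbb P(E_j')\ge c_0$, where $c_0>0$ does not depend on $M$.

On $E_j\cap E_j'$, suppose arm $j$ is pulled in round $t$ with count $m\in[2n,3n)$. Then $p_j(t)\le x-3d=\ell-d$, while $p^*(t)\ge\ell$. The proof of Lemma 1(a) gives $v_t\ge p^*(t)$. Comparing $\hat\theta_t$ with $\mathbf p$ yields

$$b_t(v_t)-b_t(\ell)\ge m\,\mathrm{kl}(p_j(t),v_t)\ge4n(v_t-\ell+d)^2.$$

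In particular, $\ell<v_t<1$. If $v_t\le3/4$, then $\ell$ is active. If $v_t>3/4$, the middle expression is at least $2n\kappa\varphi(v_t)>2V\varphi(v_t)$ for large $M$, so the round is steep. In both cases $t\in\mathcal T_\ell$.

On $E_j\cap E_j'$, arm $j$ can thus reach $3n$ pulls only by using $n$ rounds of $\mathcal T_\ell$. By (13), at most $c_0N/6$ arms can do so when $M$ is large. With $B_j=\{N_j(T)<3n\}$, we conclude that

$$\frac1N\sum_j\mathbb P(B_j)\ge\frac{c_0}3-\frac{c_0}6=\frac{c_0}6.\tag{14}$$

**Step 4: change of measure.** Let $\theta^{\ell,j}$ be the instance of Step 3 with the mean of arm $j$ raised to $x+d$, and let $\mathbb P_j$ be its law. For large $M$, $x+d\le3/4$. The event $B_j$ depends on arm $j$ only through its first $3n$ rewards. The Cauchy–Schwarz inequality therefore gives

$$\mathbb P(B_j)^2\le\mathbb P_j(B_j)\Big(1+\frac{d^2}{(x+d)(1-x-d)}\Big)^{3n}\le e^{16}\,\mathbb P_j(B_j).$$

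On $B_j$, the instance $\theta^{\ell,j}$ incurs regret at least $d(T-3n)\ge dT/2$. By (14) and Jensen's inequality, the regret averaged over all arms $j$ and all levels $\ell$ is at least $cdT$.

The family $\{\theta^{\ell,j}\}$ does not depend on the realized bias sequence, so we may also average over that sequence. This gives

$$R^{\max}(T)\ge cT/\sqrt n\ge c(NT^2/V)^{1/3}.$$

Since $V\le32R_{\theta^\circ}(T)/N$, the proposition follows. □

## J Proof of Proposition 5

Here $O(\cdot)$ may depend on the model, $\theta$, $H$ and $\varepsilon$. Write $h_\tau$ for the height of epoch $\tau$, and define

$$\Gamma_j(t)=\max_{n\le t}n\,\mathrm{kl}(p_{j,n},\theta_j),\qquad\Gamma(t)=\sum_j\Gamma_j(t)\ge D_t(\theta).$$

**Step 1: concentration.** Put $\lambda=1+\log t$ and $r=1+1/\lambda$. At most $2\lambda^2$ intervals of ratio $r$ cover $[1,t]$. By (5), $\mathbb P(\Gamma_j(t)\ge z)\le4\lambda^2e^{-z/r}$. Integration gives $\mathbb Ee^{\Gamma_j(t)/r^2}\le5\lambda^3$. The variables $\Gamma_j(t)$ are independent, so

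$$\mathbb Ee^{\Gamma(t)/r^2}\le(5\lambda^3)^N.$$

By Jensen's inequality, $\mathbb E\Gamma(T)=O(\log\log T)$.

Let $G_\tau=\{\Gamma(4\tau)<h_\tau\}$. Markov's inequality, the bound $r^{-2}\ge1-2/\lambda$ and the assumptions on $H$ give

$$\mathbb P(G_\tau^c)=O\big((\log\tau)^{3N}e^{-h_\tau}\big)=O\big(1/(\tau\log^2\tau)\big).$$

Hence $\sum_\tau\tau\,\mathbb P(G_\tau^c)<\infty$.

**Step 2: the best arm is estimated accurately.** Fix $\varepsilon\in(0,\Delta/2)$. There is $\rho>0$ such that, for all $j$, all $p$ and all $\mu\in\Theta$ with $|\mu_j-\theta_j|\ge\varepsilon$,

$$\mathrm{kl}(p,\theta_j)+\mathrm{kl}(p,\mu_j)\ge\rho.$$

Indeed, if $\mu_j\ge\theta_j+\varepsilon$, then either the first term is at least $\mathrm{kl}(\theta_j+\varepsilon/2,\theta_j)$ or the second is at least $\mathrm{kl}(\theta_j+\varepsilon/2,\theta_j+\varepsilon)$. The other direction is symmetric.

Work on $G_\tau$, and let $t\in[\tau,4\tau)$. The inequality $F_t(\hat\theta_t)\ge F_t(\theta)$ gives $D_t(\hat\theta_t)\le D_t(\theta)+h_{2\tau}\le3h_\tau$. Consequently,

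$$|\hat\theta_{t,j}-\theta_j|\ge\varepsilon\quad\Longrightarrow\quad N_j(t)\le4h_\tau/\rho.\tag{15}$$

For large $\tau$ we have $w\le\Delta/4$. At least $\tau\Delta/8-1$ rounds of epoch $\tau$ have $a_t\in[\theta_1-\Delta/2,\theta_1-\Delta/4]$. In each of them, $F_t(\theta)=h_\tau-D_t(\theta)>0$. Hence $b_t(v_t)>0$, and so $v_t>\theta_1-\Delta/2$.

By (15), only $O(\log\tau)$ of these rounds pull a suboptimal arm. Thus $N_1(2\tau)\ge\tau\Delta/8-O(\log\tau)$. For large $\tau$, a second use of (15) shows that $|\hat\theta_{t,1}-\theta_1|<\varepsilon$ throughout epoch $2\tau$.

**Step 3: counting pulls.** By Steps 1 and 2, the expected total number of rounds with $|\hat\theta_{t,1}-\theta_1|\ge\varepsilon$ is finite. In every other round, a pull of arm $i$ requires

$$\hat\theta_{t,i}\ge u_i(\varepsilon):=\min\{\mu_i:\mu\in\Theta,\ |\mu_1-\theta_1|\le\varepsilon,\ \mu_i=J(\mu)\}.$$

If the set defining $u_i$ is empty, compactness makes this set empty for small $\varepsilon$. Then $\mathbb E[N_i(T)]$ is bounded.

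Otherwise, note that $u_i(\varepsilon)\ge\theta_1-\varepsilon>\theta_i+\varepsilon$. Such a pull in a round $t<T$, at count $n$, has either $p_{i,n}>\theta_i+\varepsilon$ or

$$n\,\mathrm{kl}(\theta_i+\varepsilon,u_i(\varepsilon))\le D_t(\hat\theta_t)\le H(T/N)+\Gamma(T).$$

Therefore

$$\mathbb E[N_i(T)]\le\frac{H(T/N)+O(\log\log T)}{\mathrm{kl}(\theta_i+\varepsilon,u_i(\varepsilon))}+O(1).$$

Divide by $\log T$ and let $T\to\infty$. By compactness, $u_i(\varepsilon)\uparrow u_i$ as $\varepsilon\downarrow0$, and the claim follows from the lower semicontinuity of $\mathrm{kl}$. □
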